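\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\begin{document}

\begin{center}{\large\bf
A Short Proof of Asymptotic Normality for the Hermite Sieve Estimator of Average Treatment Effect}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yu, Zhou and Cai (2022) estimate a treatment effect from the residuals of two single-index models, each fitted with $k$ Hermite polynomials. Their main theorem asserts asymptotic normality. We give a short proof of this conclusion, based on the fact that the sieve has effective dimension $O(\sqrt{k\log n})$. It uses no eigenvalue condition and no consistency of the index parameters or link functions. The original theorem needs care: its conditions contradict one another, so it holds as printed only vacuously, and it becomes false under either of two natural repairs. Our proof works under consistent conditions. It allows $k=O(n^{\kappa})$ for any $\kappa<2/3$ with finite error variance, and $k=o(n/\log^7n)$ with a finite fourth moment. A counterexample shows that the original bound $k=o(n)$ is insufficient.
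\end{abstract}

\noindent{\bf Keywords}: Effective dimension, Hermite polynomials, Partially linear model, Propensity score, Single-index model

\noindent{\bf MR Subject Classification} 62G08, 62G20

\section{Introduction}

In an observational study, the covariates that affect the outcome usually affect the treatment as well. Robinson (1988) removed this confounding by subtracting from both variables their estimated conditional means and regressing one residual on the other. Yu, Zhou and Cai (2022), henceforth YZC, model both conditional means as single-index functions and fit them with the Hermite sieve of Dong, Gao and Peng (2019). Their main result, Theorem 3, states that the resulting estimator has the same normal limit as it would if the conditional means were known.

The difficulty is that one sample serves both stages, while the links and covariates may be unbounded. General theories handle the reuse of data by stochastic equicontinuity (Andrews, 1994) or by localized maximal inequalities (Chen and Chiang, 2026), or they avoid it by sample splitting (Chernozhukov et al., 2018). They leave the convergence of the first stage to be verified. The closest specific result is that of Huang, Gao and Oka (2022), for a related estimator with a Hermite single-index propensity score. They assume $k=o(\sqrt n)$, identification, and uniform convergence of several derivative matrices. YZC precede their normality theorem with two consistency theorems. Their proofs are in a supplement that we have not seen.

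In this article, we work only with fitted values. Differentiating a polynomial of degree below $k$ multiplies its Gaussian $L^2$ norm by at most $\sqrt k$, and the data lie in a ball of radius $O(\sqrt{\log n})$. By Taylor's formula, about $\sqrt{k\log n}$ numbers then describe every possible fit. Union bounds and the Cauchy--Schwarz inequality finish the proof. No Gram matrix is inverted, no estimating equation is linearized, and no chaining is needed.

The tools are classical. The Hermite inequalities belong to Freud's theory of weighted polynomials (see Nevai, 1986). Covering by piecewise Taylor polynomials goes back to Kolmogorov and Tikhomirov (1959). The bound on likelihood ratios through the Hellinger affinity is as in Le Cam (1973) and Barron and Cover (1991). The basic inequality for least squares is as in van de Geer (2000).

Section 2 defines the estimator. Section 3 states the results and their exact relation to the theorem of YZC. Section 4 gives the counterexample, and Section 5 concludes. Appendix A contains the whole proof of asymptotic normality. Appendix B concerns only the counterexample.

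\section{Semiparametric regression and inference procedures}

\subsection{Semiparametric regression model}

We observe $n$ independent copies $(Y_i,D_i,X_i)$ of an outcome $Y$, a treatment $D\in\{0,1\}$ and covariates $X\in\mathbb R^p$, where
\[
Y=\alpha D+r(X)+\epsilon .
\]
With $\Lambda(u)=e^u/(1+e^u)$, the conditional means are
\[
q(X)=E[D|X]=\Lambda\big(g_{1,0}(X^T\beta_0)\big),\qquad
\mu(X)=E[Y|X]=g_{2,0}(X^T\gamma_0),
\]
where $\beta_0$ and $\gamma_0$ are unit vectors. Since $0<q<1$, the number $\Psi=E[(D-q(X))^2]$ is positive.

\subsection{Inference procedures}

Let $\pi(u)=e^{-u^2/2}$ and $\|g\|_{L^2}^2=\int|g|^2\pi$. Let $h_0,h_1,\ldots$ be the orthonormal Hermite polynomials for this weight, and put $\mathcal H=(h_0,\ldots,h_{k-1})^T$. They satisfy
\begin{equation}\label{ladder}
h_j'=\sqrt j\,h_{j-1},\qquad (h_j\pi)'=-\sqrt{j+1}\,h_{j+1}\pi .
\end{equation}
The sieve is $\mathcal G_k=\{\mathcal C^T\mathcal H:\|\mathcal C\|\le M\}$, and $\Theta_1$ is the set of unit vectors in the parameter space $\Theta$.

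We identify a function $z$ of the covariates with the vector of its values $z_i=z(X_i)$. The norm $\|\cdot\|$ is Euclidean, without a factor $1/n$. Write
\[
\ell(z)=\sum_{i=1}^n\ell_i(z_i),\qquad \ell_i(u)=D_iu-\log(1+e^u).
\]
Among the functions $g(x^T\theta)$ with $(\theta,g)\in\Theta_1\times\mathcal G_k$, let $\widehat z$ maximize $\ell$, and let $\widehat\mu$ minimize the residual sum of squares for $Y$. These are the constrained problems of YZC, who express $\|\theta\|=1$ by a Lagrange multiplier. Ties are broken measurably, using only $(D_i,X_i)_{i\le n}$ in the case of $\widehat z$. With $\widehat q=\Lambda(\widehat z)$, the estimator is
\[
\widehat\alpha_n=\frac{\sum_i(Y_i-\widehat\mu_i)(D_i-\widehat q_i)}{\sum_i(D_i-\widehat q_i)^2}.
\]

\section{Asymptotic properties}

The conditions of YZC are listed below. The pair $(\theta_0,g_0)$ stands for both $(\beta_0,g_{1,0})$ and $(\gamma_0,g_{2,0})$, and $g_{0,k}$ is the sum of the first $k$ terms of the Hermite series of $g_0$.
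\begin{itemize}
\item[C1] $\Theta$ is compact and convex, with $\theta_0$ in its interior. Both links lie in a set $G$ with $\sup_{g\in G}\|g\|_{L^2}<M$.
\item[C2] The eigenvalues of $\Sigma_1=E[g_{0,k}'(X^T\theta_0)^2XX^T]$ and of $\Sigma_2=E[\mathcal H(X^T\theta_0)\mathcal H(X^T\theta_0)^T]$ lie between positive constants.
\item[C3] $g_0$ has $m$ derivatives, and $\|g_0^{(j)}\|_{L^2}<\infty$ for $j\le m$.
\item[C4] $k\to\infty$, $k/n\to0$ and $nk^{-m}\to0$.
\item[C5] $E[\epsilon|D,X]=0$ and $E[\epsilon^2|D,X]=\sigma^2\in(0,\infty)$.
\item[C6] For all $\theta\in\Theta$, the index $X^T\theta$ has a density $f_\theta\le M\pi$, and $E\|XX^Tg'(X^T\theta)\|\le M$.
\end{itemize}
YZC do not specify $g$ in C6, and we take it to range over $G$. Our proof needs only the following part of that condition.
\begin{itemize}
\item[C6$'$] $f_\theta\le M\pi$ for all $\theta\in\Theta_1$.
\end{itemize}

\begin{theorem}\label{main}
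Assume C1, C3, C4, C5, C6\,$'$ and one of the following:
\begin{itemize}
\item[(a)] $k=O(n^\kappa)$ for some $\kappa<2/3$;
\item[(b)] $E\epsilon^4<\infty$ and $k=o(n/\log^7n)$.
\end{itemize}
Then
\[
\sqrt n(\widehat\alpha_n-\alpha)=\frac1{\Psi\sqrt n}\sum_{i=1}^n(D_i-q_i)\epsilon_i+o_p(1)\ \to_d\ N(0,\sigma^2\Psi^{-1}).
\]
\end{theorem}

\begin{remark}
C4 forces $m\ge2$, and $k=\lfloor n^{3/5}\rfloor$ satisfies C4 and (a) for every such $m$. Thus (a) restricts only the tuning parameter and excludes no data distribution. C6$'$ holds, for example, when $X$ is standard normal.
\end{remark}

Theorem 3 of YZC asserts the same limit under C1--C6, without (a) or (b). The next result settles that statement.

\begin{theorem}\label{printed}
C1, C2 and C6 imply that $k$ is bounded. Hence C1--C6 cannot hold together, and Theorem 3 of YZC is true as printed, but vacuously.
\end{theorem}

Both theorems are proved in Appendix A.

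\begin{remark}\label{repair}
The contradiction is between the lower bound on $\Sigma_2$ and the density bound at vectors $\theta$ longer than one. There are two natural repairs: require the density bound only at unit vectors, or let the lower bound on $\Sigma_2$ depend on $k$. Theorem \ref{main} applies after either repair, subject to (a) or (b). The next section shows that some such restriction is unavoidable.
\end{remark}

\section{A counterexample}

Let $X\sim N(0,\tau^2I_2)$ with $\tau\in\{1/2,1\}$, and let $\epsilon\sim N(0,\sigma^2)$ be independent of $(D,X)$. Take
\[
\beta_0=\frac{(1,1)^T}{\sqrt2},\quad \gamma_0=\frac{(1,-1)^T}{\sqrt2},\quad g_{1,0}(u)=u^3,\quad g_{2,0}(u)=u,\quad \alpha=1,
\]
so that $r=\mu-q$. Let $\Theta=\{\theta:\theta_1\ge1/2,\ \|\theta\|\le2\}$ and $G=\{g_{1,0},g_{2,0}\}$. Let $M$ be a large constant, and put $k=\lfloor n/\log\log n\rfloor$.

For $\tau=1$, the matrix $\Sigma_2$ is a fixed multiple of the identity, and C1--C6 hold after the first repair in Remark \ref{repair}. For $\tau=1/2$, every index $X^T\theta$ has standard deviation in $[1/4,1]$, and C1--C6 hold after the second repair.

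\begin{theorem}\label{counter}
In either design, for every sufficiently small $\sigma>0$ there is $c>0$ such that
\[
\liminf_{n\to\infty}P\left\{\sqrt n(\widehat\alpha_n-\alpha)\le-c\sqrt{\frac{\log n}{\log\log n}}\right\}\ge\frac12 .
\]
In particular, $\sqrt n(\widehat\alpha_n-\alpha)$ has no limiting distribution.
\end{theorem}

The proof is in Appendix B. The cause is an own-observation bias, of the kind studied by Newey and Robins (2018) and Cattaneo, Jansson and Ma (2019).

\section{Concluding remarks}

For the norm-constrained Hermite sieve, the quantity to compare with $\sqrt n$ is the effective dimension $\sqrt{k\log n}$. This explains both the short proof and the failure for $k$ very close to $n$. With four moments, our upper bound on $k$ is optimal up to logarithmic factors. We do not determine the best power of the logarithm, nor whether the exponent $2/3$ can be improved when only the variance is finite.

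\appendix
\section{Proofs of Theorems \ref{main} and \ref{printed}}

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. Put
\[
V_i=D_i-q_i,\qquad U_i=Y_i-\mu_i=\alpha V_i+\epsilon_i,\qquad z_0(x)=g_{1,0}(x^T\beta_0).
\]
Given the covariates, the pairs $(U_i,V_i)$ are independent and centred, with bounded variances.

Besides Hoeffding's inequality, we use Bernstein's inequality in Euclidean space (Pinelis, 1994). If $\xi_i$ are independent and centred, $\|\xi_i\|\le L$ and $\sum E\|\xi_i\|^2\le v$, then
\begin{equation}\label{bern}
P\Big\{\Big\|\sum\xi_i\Big\|\ge x\Big\}\le2\exp\Big(-\frac{x^2}{2v+2Lx/3}\Big).
\end{equation}

\begin{lemma}\label{point}
If $g$ is a polynomial of degree below $k$, then
\[
|g^{(j)}(u)|\le k^{j/2+1/4}e^{u^2/4}\|g\|_{L^2}\qquad(j\ge0).
\]
In particular, $\|\mathcal H(u)\|^2\le\sqrt k\,e^{u^2/2}$.
\end{lemma}

\begin{proof}
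By \eqref{ladder}, both $g'$ and $\tilde g=(g\pi)'/\pi$ have norm at most $\sqrt k\|g\|_{L^2}$. Hence
\[
2g(u)^2\pi(u)\le\int|(g^2\pi)'|=\int|g|\,|g'+\tilde g|\,\pi\le2\sqrt k\,\|g\|_{L^2}^2 .
\]
Apply this to $g^{(j)}$, whose norm is at most $k^{j/2}\|g\|_{L^2}$. The last claim follows by maximizing over $\|g\|_{L^2}=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{printed}]
By C1, $\lambda\theta_0\in\Theta$ for some $\lambda>1$. By C6, $f_{\theta_0}(u)=\lambda f_{\lambda\theta_0}(\lambda u)\le\lambda Me^{-\lambda^2u^2/2}$. Then C2 and Lemma \ref{point} give
\[
ck\le\operatorname{tr}\Sigma_2=\int\|\mathcal H\|^2f_{\theta_0}\le\lambda M\sqrt k\int e^{-(\lambda^2-1)u^2/2}\,du=C\sqrt k.\qedhere
\]
\end{proof}

From now on assume C1, C3, C4, C5 and C6$'$, so that $n^{1/m}\le k\le n$. The set $\Theta_1$ contains a basis of $\mathbb R^p$, so $\|X\|$ has Gaussian tails by C6$'$. Fix $R=C\sqrt{\log n}$ such that $\max_i\|X_i\|\le R$ with probability tending to one. Bounds on fitted values are understood on this event.

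\begin{lemma}\label{net}
There exist a set $T\subset\Theta_1$ with $|T|\le n^C$, linear spaces $S_\theta$ $(\theta\in T)$ of functions of $x^T\theta$, each of dimension $d\asymp\sqrt{k\log n}$, and a set $\mathcal N\subset\bigcup_\theta S_\theta$ with $\log|\mathcal N|\le Cd\log n$, all nonrandom, with the following property. For each $(\vartheta,g)\in\Theta_1\times\mathcal G_k$ there are $\theta\in T$ and $z\in\mathcal N\cap S_\theta$ such that
\[
|g(x^T\vartheta)-g(x^T\theta)|+|g(x^T\theta)-z(x)|\le n^{-2}\qquad(\|x\|\le R).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{point}, $|g^{(j)}|\le n^{C_1}k^{j/2}$ on $[-R,R]$ for all $j$ and all $g\in\mathcal G_k$. Let $T$ be an $n^{-C_1-4}$-net of $\Theta_1$. The first term is then at most $n^{-3}$.

Cut $[-R,R]$ into $\lceil2R\sqrt k/\log n\rceil$ cells of equal length $w\le k^{-1/2}\log n$. Let $S_\theta$ consist of the functions of $x^T\theta$ that are polynomials of degree below $J=\lceil C_2\log n\rceil$ on each cell and vanish elsewhere. This space has the stated dimension. On a cell with left end $u_0$, Taylor's formula for $g$ has error at most
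\[
n^{C_1}(\log n)^J/J!\le n^{C_1}(e/C_2)^J\le n^{-3}
\]
if $C_2$ is large. In the variable $(u-u_0)/w\in[0,1]$, the Taylor coefficients are bounded by $n^{C_1}(\log n)^j/j!\le n^{C_1+1}$. Round them to multiples of $n^{-4}$, and let $\mathcal N$ collect the resulting functions. Each of the $d$ coefficients takes at most $n^C$ values.
\end{proof}

\begin{lemma}\label{union}
Let $\mathcal Z\subset\mathbb R^n$ be a finite set determined by the covariates, and let $t\ge\log(n|\mathcal Z|)$. With probability at least $1-3/n$, every $z\in\mathcal Z$ satisfies
\[
\ell(z)-\ell(z_0)+\|\Lambda(z)-q\|^2\le2t,\qquad |V^Tz|\le\sqrt t\,\|z\| .
\]
\end{lemma}

\begin{proof}
Condition on the covariates. For $x,y\in[0,1]$, Cauchy--Schwarz gives
\[
\big(\sqrt{xy}+\sqrt{(1-y)(1-x)}\big)^2\le(x+1-y)(y+1-x)\le e^{-(x-y)^2}.
\]
Multiplying over observations yields $Ee^{\{\ell(z)-\ell(z_0)\}/2}\le e^{-\|\Lambda(z)-q\|^2/2}$. For a given $z$, the first bound therefore fails with probability at most $e^{-t}$. By Hoeffding's inequality, the second fails with probability at most $2e^{-2t}$. Sum over $\mathcal Z$.
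\end{proof}

\begin{lemma}\label{heavy}
Let $A_\theta$ $(\theta\in T)$ be matrices determined by the covariates, with columns $A_{\theta1},\ldots,A_{\theta n}$. Suppose that a nonrandom function $F=F_n$ and a number $B=B_n$ satisfy
\[
\|A_{\theta i}\|\le F(X_i),\quad \max_\theta\sum_i\|A_{\theta i}\|^2=O_p(B^2),\quad nP\{|U_1|F(X_1)>B\}\to0 .
\]
Then $\max_\theta\|A_\theta U\|=O_p(B\log n)$.
\end{lemma}

\begin{proof}
Let $\xi_i=U_i1\{|U_i|F(X_i)\le B\}$ and $\bar\xi_i=E[\xi_i|X_i]$. Then $\xi=U$ with probability tending to one. Since $U_i$ is conditionally centred, Cauchy--Schwarz gives $\bar\xi_i^2\le CP\{|U_i|F(X_i)>B\,|\,X_i\}$. Thus $\|\bar\xi\|=o_p(1)$ and $\max_\theta\|A_\theta\bar\xi\|=o_p(B)$. Given the covariates, the vectors $A_{\theta i}(\xi_i-\bar\xi_i)$ are independent, centred and bounded by $2B$. Their total variance is $O_p(B^2)$ uniformly in $\theta$. Apply \eqref{bern} and sum over $T$.
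\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $a=\widehat q-q$ and $b=\widehat\mu-\mu$. Robinson's decomposition is
\begin{equation}\label{rob}
\widehat\alpha_n-\alpha=\frac{(\epsilon+\alpha a-b)^T(V-a)}{\|V-a\|^2}.
\end{equation}
Put $t=\log(n|\mathcal N|)=O(\sqrt k\log^{3/2}n)$.

\emph{Step 1: truncation.} Let $c_j$ be the Hermite coefficients of $g_0$. By \eqref{ladder} and integration by parts, $g_0^{(m)}$ has coefficient $\{j!/(j-m)!\}^{1/2}c_j$ on $h_{j-m}$. Hence $\|g_0-g_{0,k}\|_{L^2}^2=O(k^{-m})$. Moreover $g_{0,k}\in\mathcal G_k$ by C1. So the two optimization problems have feasible points $z_0+\delta_1$ and $\mu+\delta_2$, determined by the covariates, with $E\|\delta_j\|^2=O(nk^{-m})\to0$ by C6$'$. Taking conditional variances shows that $V^T\delta_1$ and $U^T\delta_2$ are $o_p(1)$. Optimality now gives
\begin{align}
\ell(\widehat z)-\ell(z_0)&\ge V^T\delta_1-\|\delta_1\|^2/8=o_p(1),\label{basic1}\\
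\|b\|^2-2U^Tb&\le\|\delta_2\|^2-2U^T\delta_2=o_p(1).\label{basic2}
\end{align}

\emph{Step 2: the propensity score.} Apply Lemma \ref{union} to $\mathcal N$, $\Lambda(\mathcal N)-q$ and $\mathcal N-\mu$. The functions $\ell_i$ and $\Lambda$ are $1$-Lipschitz, so replacing $\widehat z$ and $\widehat\mu$ by their approximants in $\mathcal N$ has a negligible effect. With \eqref{basic1} we obtain
\begin{equation}\label{abound}
\|a\|^2=O_p(t),\qquad V^Ta=O_p(t),\qquad V^Tb=O_p\big(\sqrt t\,(\|b\|+1)\big).
\end{equation}
Given all $(D_i,X_i)$, the variable $\epsilon^Ta$ has mean zero and variance $\sigma^2\|a\|^2$, so it is $O_p(\sqrt t)$. Also $|a^Tb|\le\|a\|\|b\|$. The numerator of \eqref{rob} is therefore
\[
\epsilon^TV+O_p\big(t+\sqrt t\,\|b\|\big).
\]
Under (a) or (b) we have $t=o(\sqrt n)$, so the denominator is $n\Psi+o_p(n)$. The variables $\epsilon_iV_i$ are i.i.d.\ with mean zero and variance $\sigma^2\Psi$. By the central limit theorem, it remains only to show that $t\|b\|^2=o_p(n)$.

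\emph{Step 3: the outcome under (a).} In Lemma \ref{heavy} take
\[
A_{\theta i}=\mathcal H(X_i^T\theta)1\{\|X_i\|\le R\},\qquad
F(x)^2=\sqrt k\sup_{\theta\in\Theta_1}e^{(x^T\theta)^2/2}\,1\{\|x\|\le R\}.
\]
Up to a factor $e$, the supremum is attained on an $R^{-2}$-net of $\Theta_1$ with $O(R^{2p})$ points. By C6$'$, each point contributes at most $2MR$ to the expectation. Thus $EF(X)^2\le C\sqrt kR^{2p+1}$, and by Markov's inequality the lemma applies with $B^2=n\sqrt kR^{2p+2}$. Since $E\mu(X)^2<\infty$, we have $U^T\mu=O_p(\sqrt n)$. The coefficient vector of $\widehat\mu$ has norm at most $M$, so \eqref{basic2} and Lemma \ref{net} give
\[
\|b\|^2\le2M\max_\theta\|A_\theta U\|+O_p(\sqrt n)=O_p(n^{1/2}k^{1/4}\log^Cn).
\]
Hence $t\|b\|^2=O_p(n^{1/2}k^{3/4}\log^Cn)=o_p(n)$.

\emph{Step 4: the outcome under (b).} Let $\Pi_\theta$ be the orthogonal projection of $\mathbb R^n$ onto the span of $S_\theta$ and $\mu$. Its columns have norm at most one, and their squared norms sum to at most $d+1=O(\sqrt n)$. Since $EU_1^4<\infty$, Lemma \ref{heavy} applies with $F=1$ and $B=n^{1/4}$. By Lemma \ref{net}, $b$ is within $n^{-3/2}$ of the range of some $\Pi_\theta$. So \eqref{basic2} gives
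\[
\|b\|^2\le2\|b\|\max_\theta\|\Pi_\theta U\|+o_p(1).
\]
Hence $\|b\|=O_p(n^{1/4}\log n)$ and $t\|b\|^2=O_p(\sqrt{nk}\log^{7/2}n)=o_p(n)$.
\end{proof}

\section{Proof of Theorem \ref{counter}}

We keep the notation of Appendix A. The bounds \eqref{abound} used neither (a) nor (b), so they remain valid. Put $\Delta=\sqrt{k\log n}$, so that $d\asymp\Delta$ and $\sqrt n=o(\Delta)$. Let $\sigma\le1$. The constants in Steps 1 and 2 do not depend on $\sigma$.

\medskip
\emph{Step 1: reduction.} Let $Q=2U^Tb-\|b\|^2$. Since $U=V+\epsilon$ and $a^Tb-\|a\|^2\le\|b\|^2/4$,
\[
(a-b)^T(V-a)\le V^Ta-Q/2+\big(\epsilon^Tb-\|b\|^2/4\big).
\]
The last bracket is at most $\max_\theta\|\Pi_\theta\epsilon\|^2+o_p(1)$. By the chi-square tail bound, this maximum is at most $2\sigma^2(d+1)$ with probability tending to one. Also $\epsilon^T(V-a)=O_p(\sqrt n)$, by conditioning on all $(D_i,X_i)$. So the numerator of \eqref{rob} is at most
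\[
V^Ta-Q/2+C\sigma^2\Delta+o_p(\Delta),
\]
while the denominator lies in $(0,n]$. It suffices to prove
\begin{equation}\label{claims}
\liminf_nP\{Q\ge c\Delta\}\ge1/2,\qquad \max(V^Ta,0)=o_p(\Delta).
\end{equation}

\medskip
\emph{Step 2: the outcome fit absorbs noise.} We construct a competitor to $\widehat\mu$ from Gaussian coherent states. The index $W_i=X_i^T\gamma_0$ is independent of $U_i$, and $EU_i^2\ge\Psi$, $EU_i^4\le C$. Let $\zeta$ range over the Gaussian integers with $(\operatorname{Re}\zeta)^2\le(\log n)/24$ and $(\operatorname{Im}\zeta)^2\le k/9$. Their number is of order $\Delta$. Define
\[
e_\zeta(u)=e^{\zeta u/\tau-(\operatorname{Re}\zeta)^2},\quad
K(u,u')=\sum_\zeta\overline{e_\zeta(u)}e_\zeta(u'),\quad
\phi(u)=\frac1n\sum_iU_iK(W_i,u).
\]
The kernel $K$ is real and symmetric. Gaussian integration gives
\[
\big|E\,\overline{e_\zeta(W_1)}e_{\zeta'}(W_1)\big|=e^{-|\zeta-\zeta'|^2/2},\quad
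E|e_\zeta(W_1)|^4\le n^{1/6},\quad \|e_\zeta\|_{L^2}^2\le Cn^{1/4}.
\]
It follows that
\begin{gather*}
EK(W_1,W_1)\asymp\Delta,\qquad E\|K(W_1,\cdot)\|_{L^2}^2\le Cn^{1/4}\Delta,\\
EK(W_1,W_2)^2+n^{-1}EK(W_1,W_1)^2\le C\Delta+Cn^{-5/6}\Delta^2\le C\Delta .
\end{gather*}
Identify $\phi$ with the vector $(\phi(W_i))_i$. Separating diagonal from off-diagonal terms, we get
\[
E\,U^T\phi\ge c\Delta,\qquad \operatorname{Var}(U^T\phi)+E\|\phi\|^2\le C\Delta,\qquad E\|\phi\|_{L^2}^2\le Cn^{-3/4}\Delta\to0 .
\]

The squared moduli of the Hermite coefficients of $e_\zeta$ are proportional to Poisson probabilities with mean $|\zeta|^2/\tau^2\le k/2$. Truncating $e_\zeta$ to degree below $k$ thus causes an $L^2$ error of at most $e^{-ck}$. By C6$'$ and Cauchy--Schwarz, the truncation $\phi_k$ of $\phi$ satisfies $E\|\phi-\phi_k\|\le n^Ce^{-ck}$.

For fixed $\eta>0$, the link $u+\eta\phi_k(u)$ lies in $\mathcal G_k$ with probability tending to one. Optimality of $\widehat\mu$ then gives
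\[
Q\ge2\eta\,U^T\phi-\eta^2\|\phi\|^2+o_p(1).
\]
By Chebyshev's inequality, $U^T\phi\ge c\Delta$ with probability tending to one. By Markov's inequality, $\|\phi\|^2\le C\Delta$ with probability at least $1/2$. A small $\eta$ gives the first claim in \eqref{claims}.

\medskip
\emph{Step 3: the direction of the propensity fit.} Let $z\in\mathcal N\cap S_\theta$ be the approximant of $\widehat z$. By \eqref{abound} and Hoeffding's inequality over $\mathcal N$, the population mean of $(\Lambda(z)-q)^2$ is $O_p(\sqrt{t/n})=O_p(n^{-1/5})$.

For standard normal variables $N,N'$ that are jointly normal with correlation $\rho$, we have $E[h_j(N)|N']=\rho^jh_j(N')$. Hence every function of $X^T\theta$ has mean squared distance at least $\{1-(\theta^T\beta_0)^2\}\operatorname{Var}q(X)$ from $q(X)$; this is Gebelein's inequality. Since $-\beta_0\notin\Theta$, with probability tending to one
\[
\theta\in T_0=\{\theta\in T:\|\theta-\beta_0\|\le n^{-1/11}\}.
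\]
For $\theta\in T_0$, both $X_i^T(\theta-\beta_0)$ and $\rho_i=(X_i^T\theta)^3-z_{0i}$ are at most $n^{-1/12}$ in absolute value.

\medskip
\emph{Step 4: the propensity fit absorbs less noise.} Put
\[
\Gamma_i=\ell_i(z_i)-\ell_i(z_{0i})+\tfrac12V_i\{\Lambda(z_i)-q_i\}.
\]
The true logit is feasible, so $\ell(\widehat z)\ge\ell(z_0)$ and $V^Ta\le2\sum_i\Gamma_i+o(1)$. We bound this sum uniformly over $\theta\in T_0$ and $z\in\mathcal N\cap S_\theta$.

Let $\omega(u)=nk^{-1/2}\exp\{-u^3-u^2/(2\tau^2)\}$. Define $0<u_1<u_2$ by $\omega(u_1)=\log^4n$ and $\omega(u_2)=1/\log n$. Then
\[
u_1\asymp u_2\asymp\log^{1/3}n,\qquad u_2-u_1=O\big(\log\log n/\log^{2/3}n\big).
\]
Assign observation $i$ to the cell of Lemma \ref{net} that contains $X_i^T\theta$. Call a cell inner if it lies in $[-u_1,u_1]$, outer if it misses $(-u_2,u_2)$, and intermediate otherwise.

\emph{Outer cells.} We have $\Gamma_i\le-\ell_i(z_{0i})+|V_i|$. Given $X_i^T\beta_0=u$ with $|u|\ge1$, this nonnegative bound has mean at most $C|u|^3e^{-|u|^3}$. Its sum over all $i$ with $|X_i^T\beta_0|\ge u_2-n^{-1/12}$ therefore has mean at most $C\sqrt k\,u_2^3\,\omega(u_2)=O(\sqrt k)$. The outer cells contribute at most $O_p(\sqrt k)$.

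\emph{Intermediate cells.} These carry $O((u_2-u_1)\sqrt k)$ coefficients. Let $\mathcal Z$ consist of the vectors that equal some $z$ on these cells and equal $z_0$ elsewhere. Lemma \ref{union} applies to $\mathcal Z$ and $\Lambda(\mathcal Z)-q$ with
\[
t'=C(u_2-u_1)\sqrt k\log n=o(\Delta).
\]
With probability tending to one, these cells contribute at most $\sup_x(2t'-x^2+\sqrt{t'}x/2)\le3t'$.

\emph{Inner cells.} Split each into $4J^2$ equal pieces. The expected number of observations in a piece is at least $ce^{u_1^3}\log^3n$. By Chernoff's bound, with probability tending to one every piece, for every $\theta\in T_0$, receives at least half its expected number. On inner cells $v_i=q_i(1-q_i)\ge ce^{-u_1^3}$, so every piece then has $\sum v_i\ge4\log^2n$. Condition on such covariates.

Fix $\theta\in T_0$ and an inner cell, and let sums run over its observations. For a polynomial $g$ of degree below $J$ and a real number $s$, put
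\[
y_i=g(X_i^T\theta)+s\rho_i,\qquad |y|_v^2=\sum v_iy_i^2 .
\]
Let $g^*$ be the supremum of $|g|$ on the cell. The Markov inequality for polynomials gives $|g'|\le2J^2g^*/w$ there, so $|g|\ge g^*/2$ on some piece. Therefore $g^*\le|y|_v/\log n+2|s|n^{-1/12}$. Thus $|y|_v+|s|$ is a norm on the pairs $(g,s)$, and
\begin{equation}\label{sup}
\max_i|y_i|\le(|y|_v+|s|)/\log n .
\end{equation}
The variables $\xi_i=(1+v_i/2)V_i$ are centred and bounded by $2$, with variance at most $2v_i$. Apply \eqref{bern} on a $1/2$-net of the unit sphere of this norm, which needs at most $5^{J+1}\le n^C$ points. With probability tending to one, for all $\theta\in T_0$, all inner cells and all $(g,s)$,
\begin{equation}\label{lin}
\sum\xi_iy_i\le C\sqrt{\log n}\,(|y|_v+|s|).
\end{equation}

Now take $y=z-z_0$, which has this form with $s=1$. Let $\psi_i=\int_0^{y_i}(y_i-u)\Lambda'(z_{0i}+u)\,du$, so that $\ell_i(z_i)-\ell_i(z_{0i})=V_iy_i-\psi_i$. As in Bach (2010), the inequality $|\Lambda''|\le\Lambda'$ gives
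\[
|\Lambda(z_i)-q_i-v_iy_i|\le\psi_i,\qquad
\psi_i\ge v_i\big(e^{-|y_i|}-1+|y_i|\big)\ge\frac{v_iy_i^2}{2+|y_i|}.
\]
Hence $\Gamma_i\le\xi_iy_i-\psi_i/2$. With $x=|y|_v$, \eqref{sup} and \eqref{lin} bound the contribution of the cell by
\[
C\sqrt{\log n}\,(x+1)-\frac{x^2}{4+2(x+1)/\log n}.
\]
If $x+1\le\log n$, the fraction is at least $x^2/6$, so this expression is at most $C\log n$. Otherwise the fraction is at least $(x+1)(\log n)/24$, and the expression is negative. There are $O(u_1\sqrt k/\log n)$ inner cells, so together they contribute at most $O(u_1\sqrt k)=o(\Delta)$.

The three bounds give the second claim in \eqref{claims}, and the theorem follows. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, D. W. K. (1994). Asymptotics for semiparametric econometric models via stochastic equicontinuity. \emph{Econometrica} 62, 43--72.
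\item Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics} 4, 384--414.
\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} 37, 1034--1054.
\item Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} 86, 1095--1122.
\item Chen, K. and Chiang, H. D. (2026). Cross-fitting-free debiased machine learning with multiway dependence. arXiv:2602.11333.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
\item Dong, C., Gao, J. and Peng, B. (2019). Series estimation for single-index models under constraints. \emph{Australian \& New Zealand Journal of Statistics} 61, 299--335.
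\item Huang, D., Gao, J. and Oka, T. (2022). Semiparametric single-index estimation for average treatment effects. arXiv:2206.08503.
\item Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk} 14(2), 3--86.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics} 1, 38--53.
\item Nevai, P. (1986). G\'eza Freud, orthogonal polynomials and Christoffel functions. A case study. \emph{Journal of Approximation Theory} 48, 3--167.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22, 1679--1706.
\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.
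\item van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.
\item Yu, J., Zhou, H. and Cai, J. (2022). Semiparametric estimation of average treatment effect with sieve method. arXiv preprint, July 2022.
\end{list}

\end{document}
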